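# The Cost of On-the-Go Abstractions: A Competitive Algorithm and Worst-Case Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstraction-based Monte-Carlo Tree Search (MCTS) merges equivalent nodes of a growing search graph, either in periodic batches or on the go. We study what this maintenance costs for horizon $H$.

We give an algorithm, SOGA, that with high probability merges only nodes that are equivalent in the current search graph. It decides for itself where abstraction is worth maintaining. Fix any price for leaving a node or edge unabstracted for one step. Beyond the cost of reading the trajectories, SOGA's running time plus charges is within a factor $O(H)$ of the cost of every scheme that keeps explicit, exact labels on a descendant-closed part of the graph. That scheme may know the future and change the part at will. Against schemes that are exact everywhere, the factor is constant.

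We then show that batch recomputation is essentially optimal in the worst case. On some MDPs of horizon $O(\log N)$, tracking the abstraction over $N$ trajectories with lag $N^\beta$, for fixed $\beta<1$, takes $N^{2-\beta-o(1)}$ time. This holds for any tree policy that first tries untried actions in listed or random order, even if the abstraction may be $N^{1-\varepsilon}$ times too large. The bound is unconditional for label- and pointer-based representations. It holds for arbitrary algorithms under the Strong Exponential Time Hypothesis.

## Introduction

Planners based on UCT (Kocsis and Szepesvári 2006) can share statistics among equivalent search nodes. AS-UCT (Jiang, Singh, and Lewis 2014) and ASAP-UCT (Anand et al. 2015) find such nodes in separate batch phases. OGA-UCT (Anand et al. 2016) instead splits and merges abstract nodes during the search, so that mistakes are corrected sooner.

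Anand et al. (2016) point out the danger of this design: maintenance can consume the time that abstraction was meant to save. They limit it with visit counters and pruning. Later work switches abstraction off by heuristic tests (Schmöcker, Kampmann, and Dockhorn 2025). To our knowledge, none of these rules has a guarantee on the trade-off. Can a planner spend about the right effort in the right places without knowing how the search will develop? And can working on the go always replace batch recomputation at lower cost?

We answer the first question positively, for a precise class of competitors. We call a scheme *selective* if, at each step, it keeps the exact abstraction on some descendant-closed part of the search graph and leaves the rest flat. Our algorithm, *Selective On-the-Go Abstraction* (SOGA), competes with all selective schemes on every input (Theorem 1). One setting of its single parameter maintains the exact abstraction within a constant factor of the least possible relabeling work.

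We answer the second question negatively. We build MDPs on which ordinary MCTS exploration makes the abstraction evaluate a Boolean circuit on all its inputs. After a short warm-up, the exact abstraction has only $O(\log^2 N)$ nodes. Yet tracking it costs as much as recomputing it from the whole graph, up to $N^{o(1)}$ factors. This is unconditional for linked representations (Theorem 2) and conditional in general (Theorem 3).

Our results concern the abstraction of the sampled graph. They make no claim about the quality of the resulting plans.

## Background and Related Work

Consider an MDP with horizon $H\ge1$. Its *search graph* has alternating layers of state nodes and state-action pair (SAP) nodes. A state points to the SAPs of its tried actions. An SAP has a cost and points to its stored successors, with their transition probabilities. A node may have many parents.

Let $G_t$ be the search graph after step $t$, for $t=1,\dots,N$, and let $G_0$ be empty. A step is normally one trajectory. Our upper bounds allow it to insert any set of nodes and edges.

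### Abstractions of a Search Graph

Given a partition of each layer into classes, define the *signature* of a node as in Algorithm 4 of Anand et al. (2016).

**State Signatures:** The signature of a state is the set of classes of its stored SAPs.

**SAP Signatures:** The signature of an SAP is its cost, together with the total stored probability that it sends to each class.

A partition is *sound* if nodes in the same class have equal signatures. It is *exact* if, in addition, nodes of a layer with equal signatures are in the same class. Induction from the deepest layer gives three facts:

- The exact partition is unique. We call nodes in the same exact class *equivalent*.
- Every sound partition refines the exact one.
- Whether two nodes are equivalent depends only on the subgraph reachable from them.

Equivalence is a form of bisimulation (Givan, Dean, and Greig 2003). As the graph grows, equivalences can both appear and disappear.

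### Maintaining Bisimulations

Letting the largest part of a split class keep its name is due to Hopcroft (1971); see also Paige and Tarjan (1987). Yi et al. (2004) maintain bisimulation indexes by a split phase followed by a merge phase, and we use the same two phases. Saha (2007) gives another incremental algorithm. Ramalingam and Reps (1996) measure incremental work by the size of the change. Fan et al. (2012) show that bisimulation on general graphs is unbounded in that sense. These works do not choose where to maintain the partition.

Our rule for that choice draws on rent-or-buy counters (Karlin et al. 1988) and on charging both sides of a conflict, as in vertex cover (Bar-Yehuda and Even 1981). The closest online problem we know is tree caching (Bienkowski et al. 2017). There the dependencies form a fixed tree and each request concerns one item. Here they form a growing acyclic graph and costs arise between items.

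Our lower bounds build on the encoding of circuits by bisimulation (Balcázar, Gabarró, and Sántha 1992) and on reductions from satisfiability to dynamic problems (Abboud and Vassilevska Williams 2014). Majewski and Pilipczuk (2026) use dynamic circuit evaluation in this way for graph degeneracy. In such reductions an adversary chooses the updates. Here the updates are insertions chosen by sampling and by the planner itself.

## Design Choices for Maintenance Algorithms

Call the nodes and edges of the search graph *items*, and let $m$ be the number of items in $G_N$. The *children* of a node are its outgoing edges. The only child of an edge is its head. Items therefore lie on at most $4H+1$ levels.

We put each edge in the same class as its head. This reflects how signatures are stored: an edge records the label of its head, and must be updated when that label changes.

**Selective Schemes:** At step $t$, a selective scheme chooses a set $A_t$ of *active* items of $G_t$ that is closed under children. It labels them so that two active items share a label exactly when they are equivalent in $G_t$. The remaining items form the set $U_t$, and each node in $U_t$ is a class by itself. The resulting partition is sound, and it has at most $|U_t|$ more classes than the exact one.

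**Costs:** We count three quantities over the whole run.

- $R$ counts *relabelings*: pairs $(x,t)$ with $x\in A_{t-1}\cap A_t$ whose labels at the two steps differ.
- $D$ counts *drops*: pairs $(x,t)$ with $x\in U_t\setminus U_{t-1}$.
- $U=\sum_t|U_t|$ measures the abstraction given up.

An algorithm that stores its labels explicitly spends $\Omega(R+D)$ time. We charge it a further $\lambda U$, where the *price* $\lambda>0$ says how much the planner values abstraction.

**Batch vs. Incremental:** Keeping every item active is fully incremental maintenance. A sound batch algorithm is also selective. It recomputes periodically, and in between it drops new items and their ancestors.

**Uniform vs. Adaptive:** A selective scheme may be incremental in one region, batch in a second and flat in a third. It may move these boundaries at any time, subject to closure under children. We compete with the best such choice made in hindsight.

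## SOGA

SOGA chooses its active set with *coins*. Each item holds at most one coin and has a counter in $\{0,\dots,H-1\}$. Repeated maintenance work destroys coins, and the remaining coins slide downward. A frequently changing node thus stays active as long as its ancestors can pay for it.

```
Algorithm 1: step t of SOGA, with period B = ⌈H/λ⌉

1: give each new item a coin and a counter equal to 0
2: if B divides t, give a coin to every item without one
3: while some item with a coin has a child without one:
       move the coin to that child
4: A_t ← the items with coins; erase the labels of A_{t-1} \ A_t
5: for each layer, from the deepest to the root:
       SPLIT; MERGE; PLACE
6: for each item that was a witness in this step (once per item):
       increase its counter
       if the counter equals H, reset it to 0 and destroy the item's coin
```

The abstraction for step $t$ is the one obtained after line 5. Call an item *old* if it lies in $A_{t-1}\cap A_t$. An old node is *touched* if one of its outgoing edges was activated or relabeled in this step.

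**Split:** In each class with a touched node, group the nodes by their current signatures. Each node takes its old incoming edges with it. A part with the most items keeps the label, and the others receive fresh labels.

**Merge:** Unite each set of classes that now have a common signature. A part with the most items keeps its label, and the others adopt it.

**Place:** Give each newly active node the label of the class with its signature, or a fresh label if there is none. Give each newly active edge into the layer the label of its head.

**Witnesses:** Suppose one split or merge relabels $\ell\ge1$ items and leaves the part $P$ unchanged. Its *witnesses* are those $\ell$ items together with any $\min(\ell,|P|)$ items of $P$. Splits and merges involve only old items, so all witnesses are old.

**Implementation Details:** Assume that probabilities are multiples of $1/\Lambda$. For a failure probability $\delta$, take a prime $p>\max(\Lambda,Nm^2/\delta)$. Draw an independent uniform value $r(\cdot)\in\mathbb Z_p$ for each label and each cost value. Following Zobrist (1970), represent signatures by additive fingerprints:

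$$f(\text{state})=\sum_{\text{distinct labels }\ell\text{ of its edges}}r(\ell),\qquad f(\text{SAP})=r(\text{cost})+\sum_{\text{edges }e}\Lambda\Pr(e)\,r(\text{label}(e)).$$

These sums range over labeled outgoing edges and are kept for all nodes, active or not. States also keep the multiplicity of each label. Setting, changing or erasing an edge label then takes constant time.

Each class stores its nodes, its number of items and its fingerprint. Each node stores its labeled incoming edges and their number. Each layer has a dictionary from fingerprints to classes. No tie-breaking depends on fingerprint values.

For line 3, each node lists its outgoing edges without coins and its incoming edges with coins. An edge appears in the lists of only two nodes. A queue of nodes at which a move is possible can therefore be kept in constant time per coin change. We also list the items without coins, and log coin changes to find the difference between $A_{t-1}$ and $A_t$.

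## Characteristics of SOGA

We count arithmetic modulo $p$ and dictionary operations as constant time.

**Theorem 1.** *Fix $\lambda>0$ and $\delta>0$. The following holds with probability at least $1-\delta$, even if the growth of the graph depends on SOGA's abstractions. SOGA is a selective scheme, and for every selective scheme on $G_1,\dots,G_N$ with costs $R^*,D^*,U^*$,*

$$\mathrm{time}(\mathrm{SOGA})+\lambda\,U(\mathrm{SOGA})=O\big(m+NH+R^*+HD^*+\lambda U^*\big).$$

**Proof:** Let $Z_t$ be the set of witnesses at step $t$, and let $W=\sum_t|Z_t|$. Parts 1 and 2 establish correctness and bound SOGA's cost by $W$. Parts 3 and 4 bound $W$ by the cost of the other scheme, which we call the *rival*. Stars mark the rival's sets.

**Part 1: Correctness.** First consider an ideal run that compares signatures instead of fingerprints. Line 3 terminates because coins only move down, and it leaves $A_t$ closed under children.

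Suppose the layers below the current one are labeled exactly. Untouched old nodes retain the signature stored with their class. After Split, each class has a single signature. After Merge, different classes have different signatures. Place preserves both properties. So the current layer is labeled exactly too.

Different signatures have different coefficient vectors modulo $p$, so their fingerprints agree with probability $1/p$. The ideal run is independent of $r$, and it involves at most $m^2$ pairs of signatures per step. The real run therefore coincides with it except with probability at most $Nm^2/p<\delta$.

**Part 2: SOGA's cost.** At most $W/H$ coins are destroyed. Call an item without a coin a *hole*. The number of holes grows only when a coin is destroyed, and each move in line 3 shifts a hole up one level. There are thus at most $4H\cdot W/H=4W$ moves. Line 2 fills each hole at most once. Hence there are $O(m+W)$ activations and deactivations.

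An operation relabels no more items than it has witnesses. An item takes part in at most one split and one merge per step. So at most $2W$ relabelings are performed, and nodes are touched $O(m+W)$ times.

Split extracts the touched nodes of a class and finds the size of the remainder by subtraction. It scans that remainder only to relabel items or collect witnesses. Merge looks up only the parts that Split has just processed. The total time is $O(m+NH+W)$.

A hole is present in line 4 for at most $B-1$ steps. Therefore

$$\lambda\,U(\mathrm{SOGA})\le\lambda(B-1)W/H\le W.$$

**Part 3: The rival is responsible for half of the witnesses of each operation.** Call a witness at step $t$ *free* if it lies in $A^*_{t-1}\cap A^*_t$ and the rival gives it the same label at both steps. Otherwise call it *charged*. The rival's labels are exact, so two free witnesses are equivalent in $G_{t-1}$ if and only if they are equivalent in $G_t$.

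All items of a split are equivalent in $G_{t-1}$. Its free witnesses are therefore equivalent in $G_t$, and lie in one part. All items of a merge are equivalent in $G_t$. Its free witnesses are therefore equivalent in $G_{t-1}$, and again lie in one part.

No part holds more than half of an operation's witnesses. If $\ell\le|P|$, there are $2\ell$ witnesses and each part holds at most $\ell$. If $\ell>|P|$, there are more than $2|P|$ witnesses and each part holds at most $|P|$.

Each operation thus has at least as many charged witnesses as free ones. A charged item belongs to at most two operations in a step, so at least a third of $Z_t$ is charged.

A charged witness was relabeled by the rival at this step, was reactivated by the rival at this step, or lies in $U^*_t$. Each reactivation follows a distinct drop. Writing $X=\sum_t|Z_t\cap U^*_t|$, we obtain

$$W\le3(R^*+D^*+X).\tag{1}$$

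**Part 4: SOGA does little work where the rival is inactive.** Define

$$\Psi=\sum_{x\in U^*_t}\big(H\cdot\mathrm{coin}(x)+H-\mathrm{counter}(x)\big).$$

Each term lies in $[0,2H]$, and initially $\Psi=0$. We switch from $U^*_{t-1}$ to $U^*_t$ just after line 1. The potential changes as follows.

- Each drop by the rival adds at most $2H$.
- Line 2 adds at most $H|U^*_t|$, and only when $B$ divides $t$.
- Line 3 adds nothing. The set $U^*_t$ is closed under parents, so no coin can slide into it from outside.
- Each witness in $U^*_t$ subtracts exactly 1 in line 6. If its coin is destroyed, the change is $-H+(H-1)$.

It follows that $X\le2HD^*+H\sum_{t:\,B\mid t}|U^*_t|$.

An item of $U^*_t$ either was inactive at all $B$ steps ending at $t$, or was dropped at one of them. These windows are disjoint for different multiples of $B$. Hence $\sum_{t:\,B\mid t}|U^*_t|\le U^*/B+D^*$. Since $H/B\le\lambda$, we get $X\le3HD^*+\lambda U^*$. By (1),

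$$W\le3R^*+12HD^*+3\lambda U^*.$$

Together with Part 2, this proves the theorem. □

**Corollary 1.** *On the event of Theorem 1:*

*(a) With $\lambda=H$, SOGA is exact after every step. Its time is $O(m+NH+R^*)$, where $R^*$ is the least number of relabelings of any scheme that keeps all items active.*

*(b) With $\lambda=H/B$ for an integer $B\ge1$, SOGA is sound after every step and exact after every $B$-th step. Its time is $O(NH+mH(1+N/B))$.*

**Proof:** All items are active whenever $B$ divides $t$, and $B=1$ in (a). For (a), use a rival with $D^*=U^*=0$. For (b), use the rival with no active items, which has $R^*=0$, $D^*=m$ and $U^*\le mN$. □

Suppose the search graph is a tree grown by trajectories. A step changes the descendants only of items on its trajectory, so $R^*=O(NH)$. Exact maintenance then takes $O(H)$ amortized time per trajectory, whatever the branching factor. In contrast, OGA-UCT rescans the stored successors of an SAP on every $K$-th visit, where $K$ is its recency threshold. A single root action with $N$ equally likely outcomes already costs it $\Omega(N^2/K)$ expected time for fixed $K$.

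## Lower Bounds

Recomputing the exact abstraction every $B$ steps takes $O(m\lceil N/B\rceil)$ time. We now show that this is essentially the best worst-case bound, even under much weaker requirements.

**MCTS Runs:** Each trajectory starts at the stored root and stores the nodes and edges it traverses. It stops at the first previously unstored state, or at a state without actions. Outcomes are sampled from the MDP. A state with untried actions takes the next one, either in listed order or in a uniformly random order drawn independently for each state. All other choices are arbitrary. In particular, they may use the UCB rule with any shared statistics.

**Lag and Slack:** Partitions $\Pi_1,\dots,\Pi_N$ have *lag $B$* and *slack $\rho$* if there are times $\tau(t)\in(t-B,t]$ with two properties:

- Each $\Pi_t$ is a sound partition of $G_{\tau(t)}$.
- Among any $B$ consecutive steps, some $\Pi_t$ has at most $\rho$ times as many classes as the exact partition of $G_{\tau(t)}$.

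Batch recomputation and Corollary 1(b) both give lag $B$ and slack 1.

**Linked Representations:** A linked representation is a changing auxiliary graph whose vertices include the search nodes. Two search nodes are in the same class exactly when they are connected in it. Explicit class labels, union-find forests and nested abstract nodes are all examples.

**Theorem 2.** *Fix $0\le\beta<1$ and $\varepsilon>0$. For infinitely many $N$ there is an MDP with at most $N$ transitions and horizon $O(\log N)$ on which every MCTS run of $N$ trajectories satisfies the following with probability $1-o(1)$.*

*(i) After the first $o(N)$ trajectories, the exact abstraction always has $O(\log^2N)$ classes.*

*(ii) Every linked representation of partitions with lag $B=\lceil N^\beta\rceil$ and slack $N^{1-\varepsilon}$ deletes at least $N^2/(B\log^{O(1)}N)$ links, even if it is chosen in hindsight.*

For arbitrary data structures we use the randomized Strong Exponential Time Hypothesis (SETH; see Impagliazzo and Paturi 2001). It states that for every $\eta>0$ there is a $w$ such that no bounded-error algorithm decides satisfiability of $w$-CNF formulas with $v$ variables in time $O(2^{(1-\eta)v})$.

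**Theorem 3.** *Assume SETH, and fix $0\le\beta<1$ and $\varepsilon>0$. Consider randomized algorithms that receive $N$ and an MDP with at most $N$ transitions and horizon $O(\log N)$, and perform an MCTS run of $N$ trajectories. No such algorithm runs in time $O(N^{2-\beta-\varepsilon})$ and, with probability at least $3/4$, reports either of the following after every step.*

*(a) Whether two designated nodes share a class of $\Pi_t$, for some sequence with lag $\lceil N^\beta\rceil$ and slack 1.*

*(b) The number of classes of $\Pi_t$, for some sequence with lag $\lceil N^\beta\rceil$ and slack $N^{1-\varepsilon}$.*

*Part (a) holds even on MDPs with property (i) of Theorem 2.*

### Domain Description

Both theorems use one construction. Circuits have fan-in two.

**Lemma 1.** *Fix $c\ge1$, let $k$ be large, and put $n=2^k$. There are $N=nk^{O(1)}$ and $T=o(N)$, depending only on $c$ and $k$, with the following property. Let $F$ be a circuit with $k$ inputs, size at most $nk^c$ and depth at most $2k$. In time $Nk^{O(1)}$ one can build an MDP with at most $N$ transitions and horizon $O(k)$. It has an output state for each output of $F$ and for the constant 1.*

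*In every MCTS run, with probability $1-O(1/n)$, there are integers $J_T,\dots,J_N$ with $J_T\le n$, $J_N=2n$ and $J_{t+1}-J_t\in\{0,1\}$ such that, for all $t\in[T,N]$:*

*(a) Two output states are equivalent in $G_t$ exactly when their values on input $J_t\bmod n$ agree.*

*(b) The exact partition of $G_t$ has $O(k^2)$ classes.*

*If $F$ has one output, there is also an amplified version. In it, (b) holds when the output is 1, and there are at least $n$ classes when the output is 0.*

**Proof:**

**Part 1: Clocks.** Each state has a height, and every transition lowers the height by one. A single sink has height 0.

At height 1 there are $2n$ *clocks*. Each has $L$ actions leading to the sink, with $L$ fixed below. The last listed action costs 1 and the others cost 0. A clock has value 1 if its costly action has been tried, and value 0 otherwise. Let $J_t$ be the number of clocks with value 1.

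We add two constants at height 1, whose actions also lead to the sink. The state **0** has one action of cost 0. The state **1** has two actions, of costs 0 and 1. Once the constants are fully tried, a clock with at least two tried actions is equivalent to the constant of its value.

**Part 2: Gates.** The binary sum of $2n$ bits has a circuit of size $O(n)$ and depth $O(k)$ (Wegener 1987, Chapter 3). Apply it to the clocks and feed the $k$ lowest bits to $F$.

Rewrite the result as $O(k)$ layers of $O(nk^c)$ gates. Each layer consists entirely of AND gates or entirely of XOR gates, reads only the preceding layer, and contains both constants. Values are carried forward as $x\wedge1$ or $x\oplus0$. All outputs lie in the last layer.

For states $x,y$ of equal height, let $\langle x,y\rangle$ be a state with an action of cost 0 leading to $x$ and an action of cost 1 leading to $y$. A gate is a state with four deterministic actions of cost 0, leading to

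$$\begin{aligned}x\wedge y:&\quad\langle x,y\rangle,\ \langle\mathbf0,\mathbf0\rangle,\ \langle\mathbf0,\mathbf1\rangle,\ \langle\mathbf1,\mathbf0\rangle,\\ x\oplus y:&\quad\langle x,y\rangle,\ \langle y,x\rangle,\ \langle\mathbf0,\mathbf0\rangle,\ \langle\mathbf1,\mathbf1\rangle.\end{aligned}$$

The constants here are those of the preceding layer.

Suppose all these actions have been tried, and that equivalence in the preceding layer is equality of values. Then two pair states are equivalent exactly when their ordered pairs of values agree. A gate of value 1 reaches all four value pairs. A gate of value 0 reaches exactly $\{00,01,10\}$ in an AND layer, and exactly $\{00,11\}$ in an XOR layer. By induction, gates of one layer are equivalent exactly when their values agree.

**Part 3: The amplifier.** For the amplified version, append $k$ layers that copy the output $g$. Define a state $w_\sigma$ for each binary word $\sigma$ of length at most $k$. For the empty word, use the constant **1** of the original last layer. The states $w_{\sigma0}$ and $w_{\sigma1}$ each have one action of cost 0, leading to $\langle w_\sigma,\mathbf1\rangle$ and $\langle w_\sigma,g\rangle$ respectively. Here **1** and $g$ are taken at the height of $w_\sigma$.

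By induction on length, the states of all words of one length are equivalent if $g=1$, and pairwise inequivalent if $g=0$.

**Part 4: Exploration.** Call all states so far, except the sink, *core* states. Pad them with unused copies of **0** so that there are exactly $M=\lceil nk^{c+2}\rceil$. Fix $H=O(k)$, independently of $F$, at least two above every core height.

The root has height $H$ and one action. This action enters one of $M$ *corridors* uniformly at random. Each corridor is a private path of states with one deterministic action of cost 0, and it leads to its own core state.

Call $3kM$ consecutive trajectories a *round*, and set

$$T=(H+4)\cdot3kM,\qquad L=16\lceil T/n\rceil,\qquad N=T+L\cdot3kM.$$

Then $N=nk^{O(1)}$ and $T/N=O(1/k)$. The MDP has at most $M(H+5)+2nL\le N$ transitions.

A round misses a given corridor with probability at most $e^{-3k}\le n^{-4}$. So with probability $1-O(1/n)$, each of the $H+4+L$ rounds enters every corridor.

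A trajectory entering a corridor either stores a new state on it, possibly the core state, or takes an action at the core state. By time $T$, each core state has therefore taken at least four actions. Every action outside the clocks has been tried, and each clock has at least four tried actions. By time $N$ all actions have been tried, so $J_N=2n$. A trajectory visits at most one clock, so $J_t$ grows by at most one per step.

It remains to show $J_T\le n$. Draw the clocks' action orders in advance. Call a clock *early* if its costly action is among its first $L/8$. In listed order no clock is early. In random order, the number of early clocks has mean and variance at most $n/4$. By Chebyshev's inequality it exceeds $n/2$ with probability at most $4/n$. Among the other clocks, at most $8T/L\le n/2$ can reach value 1 by time $T$.

**Part 5: Counting classes.** Parts 1, 2 and 4 give (a). Unless an amplifier is present and $g=0$, the core states fall into $O(1)$ classes per height. The class of a corridor state is determined by its height and the class of its core state. This gives $O(H^2)$ state classes in total. The class of a deterministic SAP is determined by its cost and the class of its successor, so (b) follows. With an amplifier and $g=0$, Part 3 gives $n$ different classes. □

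### Proofs of the Lower Bounds

Let $B=\lceil N^\beta\rceil$, and let $b$ be the power of two with $2B\le b<4B$. We work on the event of Lemma 1.

For $0\le i<n/b$, let *block $i$* consist of the steps $t\in[T,N]$ with $\lfloor(J_t-n)/b\rfloor=i$. Each block is an interval of at least $2B$ steps. One of its last $B$ steps satisfies the slack condition, and we call that step the block's *checkpoint*. A checkpoint $t$ satisfies $t\ge T+B$, and $\tau(t)$ lies in the same block.

**Proof of Theorem 2:** Let $F$ have $n$ outputs, indexed by $y\in\{0,1\}^k$. On input $j$, output $y$ is the bit of $y$ in position $\lfloor j/b\rfloor\bmod k$.

To build $F$, write the indicator of each of the $k$ positions in disjunctive normal form. Each output is an OR of at most $k$ indicators. This has size $O(nk)$ and depth $k+O(\log k)$, so Lemma 1 applies and gives (i).

At a checkpoint there are at most $N^{1-\varepsilon}\cdot O(k^2)\le n/2$ classes. The $n$ output states therefore lie in at most $n/2$ components of the auxiliary graph.

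A component with $s$ output states contains $\lfloor s/2\rfloor$ edge-disjoint paths, each joining two of them. To see this, pair them in a spanning tree with minimum total path length. If two paths shared an edge, exchanging partners would shorten the total. Summing over components gives at least $n/4$ such paths.

The ends of each path have indices that differ in some position. The next $k$ blocks use all $k$ positions. At one of their checkpoints, soundness forces these two ends into different components. So each path loses a link by the last of those checkpoints.

There are $\lfloor(n/b-1)/k\rfloor$ disjoint periods of this kind. The number of deletions is thus $\Omega(n^2/(Bk))$, which proves (ii). □

**Proof of Theorem 3:** We may assume $\varepsilon<1-\beta$. Let $\varphi$ be a $w$-CNF formula with $v$ variables and no repeated clauses. Fix $c$ large enough in terms of $w$.

Since $\log_2b=\beta k+O(\log k)$, we can choose $k$ with

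$$2k-\log_2b\ge v\qquad\text{and}\qquad(2-\beta)k\le v+O(\log v).$$

After adding dummy variables, divide the variables into a group $x$ of size $k-\log_2b$ and a group $y$ of size $k$. Define

$$F(j)=\bigvee_{y\in\{0,1\}^k}\varphi(\lfloor j/b\rfloor,y).$$

This circuit has size $nk^{O(w)}$ and depth $k+O(w\log k)$, so Lemma 1 applies. If $\varphi$ is unsatisfiable, the output is always 0. Otherwise it is 1 throughout some block.

For (a), designate the output state and the constant 1. Accept if they are reported in one class at some step $t\ge T+B$. Soundness prevents acceptance when $\varphi$ is unsatisfiable. When $\varphi$ is satisfiable, the partition at the checkpoint of a block with output 1 is exact, so we accept.

For (b), use the amplified version. Accept if fewer than $n$ classes are reported at some step $t\ge T+B$. If $\varphi$ is unsatisfiable, all these partitions have at least $n$ classes. Otherwise some checkpoint has at most $N^{1-\varepsilon}\cdot O(k^2)<n$ classes.

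Either procedure succeeds with probability at least $3/4-O(1/n)$. Including the construction of the MDP, it takes time

$$2^{(2-\beta-\varepsilon)k}k^{O(1)}\le2^{(1-\varepsilon/2)v}v^{O(1)}.$$

Since $w$ was arbitrary, this contradicts SETH. □

In these MDPs every action below the root is deterministic and costs 0 or 1. Pruning unlikely transitions, as in Pruned OGA-UCT, therefore leaves the classes unchanged. So does tolerating differences smaller than 1 in cost and in total variation.

## Conclusions

For search graphs of size $O(N)$ and horizon $O(\log N)$, maintaining an abstraction with lag $N^\beta$, for fixed $\beta<1$, has worst-case cost $N^{2-\beta\pm o(1)}$. The lower bound is unconditional for linked representations and relies on SETH otherwise. Batch recomputation already attains it.

The advantage of working on the go therefore depends on the instance, and SOGA obtains that advantage without advance knowledge. It stays sound for the current graph, exceeds the batch bound by at most a factor $O(H)$, and competes with every selective scheme.

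Theorem 1 has two limits. We do not know whether the factor $H$ on the rival's drops is necessary. We also do not compete with arbitrary sound schemes, which may keep only some of the available merges within a region.
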